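\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\stable}{\overset{\mathcal{L}\text{-}\mathrm{s}}{\Rightarrow}}

\title{\bf A Short Proof of the Continuous Record Limit Theorem for Change-Point Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a regression with one break and continuous It\^o semimartingale regressors, we give a short proof of Casini and Perron's limit theorem for the least-squares break date estimator on the fast time scale. A projection identity removes the estimated coefficients, and Donsker's theorem with one bilinear estimate gives the limit of what remains. No preliminary rate of convergence, spot covariance estimate, equicontinuity calculation or semimartingale central limit theorem is needed. Drifts, stochastic volatility with leverage and a random domain are allowed, and the convergence is stable. Casini and Perron specify the fast time scale through rescaling identities, which we adopt as its definition. An example shows that this matters: the theorem is false if it is read as a statement about least squares on the original observations.
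\end{abstract}

\section{Introduction}

Consider a linear regression whose coefficients shift once and whose variables are increments of continuous It\^o semimartingales, sampled $T$ times on a fixed interval $[0,N]$. Casini and Perron (2018), henceforth CP, study the least-squares estimate of the break date as the sampling interval $h=N/T$ vanishes. Their main result, Theorem 4.1, states that on a ``fast time scale'' the estimation error converges stably to the maximizer of a conditionally Gaussian process over a bounded interval. We give a short, self-contained proof.

Limits of this type go back to Picard (1985), Yao (1987) and Bai (1997), where the maximum is over the whole line. Jiang, Wang and Yu (2018) obtain a bounded domain for a shift in mean under in-fill asymptotics. Cox (2022) simplifies the last step of Bai's derivation, given a rate of convergence and a functional limit theorem. The only proof of CP's theorem known to us is their own. It establishes consistency and a rate of convergence, and then expands the concentrated criterion using spot covariance estimates. It goes on to invoke a stable central limit theorem from Jacod and Protter (2012), verify stochastic equicontinuity for four terms, and apply an argmax theorem.

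Two observations remove most of this work. First, if the residuals are centered at the true coefficients, the sum of squared residuals is an explicit partial sum minus a single quadratic form. One matrix identity shows that this form is nearly constant in the candidate date. Since the domain is bounded, no rate of convergence is needed. Second, the noise in the partial sum is bilinear in the regressor and the error, and it is bounded uniformly in $h$. It can therefore be reduced to a random walk with i.i.d.\ steps, for which Donsker's theorem gives convergence of the whole path at once.

One qualification is essential. CP introduce their estimator through a change of time in the manner of Nelson and Foster (1994), and give it mathematical content through two rescaling identities in their proof. We take those identities as the definition and prove the full theorem for that estimator, with all regression coefficients estimated. CP also assert that the change of time leaves the optimization problem unchanged. We do not prove this, because it is false. Least squares on the original observations can have a different limit, whether or not its error is rescaled.

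The probabilistic ingredients are not new. Our Lemma \ref{lem:clt} is a case of known results [Rootz\'en (1980); Jacod and Protter (1998; 2012, Theorem 5.4.2)], which we prove rather than cite. Freezing coefficients on large blocks is Bernstein's device, used for weighted sums by Corcuera, Nualart and Podolskij (2014). The stability of Donsker's limit is an instance of R\'enyi mixing [Aldous and Eagleson (1978)]. Our last step is an elementary case of the argmax arguments of Kim and Pollard (1990) and Cox (2022).

Section \ref{sec:model} sets out the model, Section \ref{sec:main} states the theorem, Section \ref{sec:orig} gives the counterexample, and Section \ref{sec:concl} concludes. All proofs are in the supplement that follows the references.

\section{Model and Assumptions}\label{sec:model}

A prime denotes transposition, $\|\cdot\|$ the Euclidean norm and $\Rightarrow$ weak convergence. Limits are taken as $T\to\infty$ with $N$ fixed, and $\Delta_kV=V_{kh}-V_{(k-1)h}$. We work on a space $(\Omega,\F,(\F_t)_{t\ge0},P)$ satisfying the usual conditions. Stable convergence, $V_h\stable V$, means that $(\xi,V_h)\Rightarrow(\xi,V)$ for every $\F$-measurable $\xi$ with values in a Polish space, where $V$ lives on an extension. Equivalently, $\E[\zeta f(V_h)]\to\E[\zeta f(V)]$ for bounded $\F$-measurable $\zeta$ and bounded continuous $f$ [Jacod and Protter (2012), Section 2.2.1].

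The processes $D\in\mathbb{R}^q$, $Z\in\mathbb{R}^p$ and $e^*\in\mathbb{R}$ satisfy
\[
dD_t=\mu_{D,t}\,dt+\sigma_{D,t}\,dW_{D,t},\qquad
dZ_t=\mu_{Z,t}\,dt+\sigma_{Z,t}\,dW_{Z,t},\qquad
de^*_t=\sigma_{e,t}\,dW_{e,t},
\]
where $W_D$, $W_Z$ and $W_e$ are standard $(\F_t)$-Wiener processes. Put $x_k=(\Delta_kD',\Delta_kZ')'$, $z_k=\Delta_kZ$ and $\widetilde e_k=\Delta_ke^*$. For $\lambda_0\in(0,1)$, let $N_b^0=N\lambda_0$ and $T_b^0=\lfloor T\lambda_0\rfloor$. The regression is
\begin{equation}\label{eq:model}
y_k=x_k'\beta^0+z_k'\delta_h\mathbf{1}\{k>T_b^0\}+e_k,\qquad k=1,\dots,T.
\end{equation}

\begin{assumption}\label{a:proc}
The drifts are progressively measurable with locally bounded paths. The volatilities are adapted and c\`adl\`ag. The matrices $\Sigma_{D,t}=\sigma_{D,t}\sigma_{D,t}'$ and $\Sigma_{Z,t}=\sigma_{Z,t}\sigma_{Z,t}'$ are positive definite, $\sigma_{e,t}^2>0$, and $\langle e^*,D\rangle=0$, $\langle e^*,Z\rangle=0$.
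\end{assumption}

\begin{assumption}\label{a:rank}
For some $0<\eta<\min(\lambda_0,1-\lambda_0)$, the sums of $x_kx_k'$ over the first and over the last $\lfloor\eta T\rfloor$ observations have smallest eigenvalues bounded away from zero in probability.
\end{assumption}

\begin{assumption}\label{a:shift}
The shift is $\delta_h=h^{1/4}\delta^0$ with $\delta^0\ne0$. The error is $e_k=gh^{-1/4}\widetilde e_k$ in the window $\{k:|(k-\frac12)h-N_b^0|<\epsilon\}$ and $e_k=\widetilde e_k$ elsewhere. Here $g>0$ is $\F$-measurable, $0<\kappa<1/2$ and $T^{1-\kappa}\epsilon\to B<\infty$.
\end{assumption}

These conditions come from CP's Assumptions 2.1, 3.1 and 4.1. We need neither their continuity of the volatilities nor their identification condition (Assumptions 2.2 and 3.2). As in CP, let $\overline\sigma=\int_0^N\sigma_{e,s}^2\,ds$. Their Assumption 4.1 has $g=\overline\sigma$, whereas their proof and their formula for the limiting covariance use $g=1$. We leave $g$ free to cover both normalizations.

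\section{Asymptotic Distribution on the Fast Time Scale}\label{sec:main}

Let $\psi_h=h^{1-\kappa}$. For a trimming fraction $\pi\in(0,1/2)$, CP's domain and candidate dates are
\[
\A=\frac{\|\delta^0\|^2}{\overline\sigma^2}\big[N\pi-N_b^0,\;N(1-\pi)-N_b^0\big],
\qquad
\K=\{T_b^0+\lfloor v/h\rfloor:v\in\A\}\cap[0,\infty).
\]
The limit involves the volatilities at the times $N_b^0+v$, $v\in\A$. The theorem thus presupposes that the processes are defined there, so we take $N_b^0+\A\subset[0,\infty)$. Starting the processes at an earlier fixed time would only move the origin in the proofs.

Write $\sum_{(j)}$ for the sum over $\min(j,T_b^0)<k\le\max(j,T_b^0)$. CP's change of time leaves the data away from the break untouched. It replaces the two cross-product sums between a candidate date and the true date, denoted there by $Z_\Delta'Z_\Delta$ and $Z_\Delta'\widetilde e$, according to
\begin{equation}\label{eq:rescale}
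\psi_h^{-1}Z_\Delta'Z_\Delta=\sum\nolimits_{(j)}z_kz_k',\qquad
\psi_h^{-1}Z_\Delta'\widetilde e=\sum\nolimits_{(j)}z_k\widetilde e_k,\qquad j\in\K;
\end{equation}
see the opening of their proof of Theorem 4.1. The following regression has exactly these properties.

\begin{defn}[Fast time scale]\label{def:fast}
Keep the observations outside the window, and call them the \emph{outer rows}. Replace those in the window by \emph{inner rows} with regressors $\psi_h^{1/2}x_k$ and errors $\psi_h^{1/2}gh^{-1/4}\widetilde e_k$, where
\[
\min(\K\cup\{T_b^0\})<k\le\max(\K\cup\{T_b^0\}).
\]
Their responses are formed from these regressors and errors as in \eqref{eq:model}. A date $j$ assigns to the second regime the inner rows with $k>j$ and the outer rows with $k>T_b^0$. Let $S_T(j)$ be the resulting sum of squared residuals, minimized over $(\beta,\delta)$. Then $\widehat T_{b,\pi}$ is any measurable minimizer of $S_T$ on $\K$, and $\widehat\lambda_{b,\pi}=\widehat T_{b,\pi}/T$.
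\end{defn}

When $(D,Z,e^*)$ is a driftless Brownian motion, multiplying its increments by $\psi_h^{1/2}$ is equivalent in law to sampling at interval $\psi_hh$. The fast time scale then amounts to observing a neighborhood of the break on a finer grid.

Let $F_h$ be the function that is linear between grid points and satisfies
\begin{equation}\label{eq:F}
F_h(jh)=-\sum\nolimits_{(j)}(z_k'\delta^0)^2
+2g\sgn(T_b^0-j)\,h^{-1/2}\sum\nolimits_{(j)}(z_k'\delta^0)\,\widetilde e_k,\qquad j\ge0.
\end{equation}
This is the criterion one would use if the coefficients were known. Estimating them has a negligible effect.

\begin{lem}\label{lem:ls}
Under Assumptions \ref{a:proc}--\ref{a:shift},
\[
\max_{j\in\K}\left|\frac{S_T(T_b^0)-S_T(j)}{\psi_hh^{1/2}}-F_h(jh)\right|=O_p(h^{1/4}).
\]
\end{lem}

To describe the limit, let $I(v)$ be the interval with endpoints $N_b^0$ and $N_b^0+v$, and put $\langle Z_\Delta,Z_\Delta\rangle(v)=\int_{I(v)}\Sigma_{Z,s}\,ds$. Given $\F$, let $\mathscr{W}$ be a continuous, centered, two-sided Gaussian process with independent increments, such that $\mathscr{W}(v)$ has covariance $g^2\int_{I(v)}\sigma_{e,s}^2\Sigma_{Z,s}\,ds$.

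\begin{thm}[CP, Theorem 4.1]\label{thm:main}
Under Assumptions \ref{a:proc}--\ref{a:shift},
\begin{equation}\label{eq:limit}
N(\widehat\lambda_{b,\pi}-\lambda_0)\stable
\argmax_{v\in\A}\Big\{-(\delta^0)'\langle Z_\Delta,Z_\Delta\rangle(v)\,\delta^0+2(\delta^0)'\mathscr{W}(v)\Big\},
\end{equation}
and the maximizer is almost surely unique.
\end{thm}

The proof applies to any date that maximizes $F_h(jh)$ over $\K$ up to $o_p(1)$. The result therefore also holds if the estimator is defined directly from the rescaled criterion in CP's proof. Their Theorem 4.2, on stationary regimes, follows by Brownian scaling.

\begin{cor}\label{cor:stat}
Suppose also that $g$ is nonrandom and that $(\Sigma_{Z,t},\sigma_{e,t})$ takes a nonrandom value $(\Sigma_{Z,i},\sigma_{e,i})$ in regime $i=1,2$. Put $c_i=(\delta^0)'\Sigma_{Z,i}\delta^0$, $\omega_i=g^2\sigma_{e,i}^2c_i$ and $\rho=c_1^2/\omega_1$. For a two-sided standard Wiener process $W$,
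\[
\rho N(\widehat\lambda_{b,\pi}-\lambda_0)\Rightarrow\argmax_{s\in\rho\A}\mathscr{V}(s),\qquad
\mathscr{V}(s)=\begin{cases}
-|s|/2+W(s),&s<0,\\
-(c_2/c_1)s/2+(\omega_2/\omega_1)^{1/2}W(s),&s\ge0.
\end{cases}
\]
\end{cor}

\section{Comparison with Least Squares on the Original Sample}\label{sec:orig}

One might try to read \eqref{eq:limit} as a statement about the original $T$ observations, with the error measured either in calendar time or in units of $\psi_h$. Both readings fail. This section is not used in the proof of Theorem \ref{thm:main}.

Take $N=1$, no regressor $D$, and independent scalar standard Wiener processes $Z$ and $e^*$. Let $\delta^0=g=1$, $\lambda_0=1/2$, $T$ even and $\epsilon=\lceil T^\kappa\rceil h$. Then $\overline\sigma=1$, $\A=[-c,c]$ with $c=1/2-\pi$, and the right side of \eqref{eq:limit} is $v_1=\argmax_{|v|\le c}\{2W(v)-|v|\}$.

\begin{prop}\label{prop:counter}
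This example satisfies the hypotheses of CP's Theorem 4.1. Let $\widehat\lambda$ be the least-squares break fraction computed from \eqref{eq:model}.
(i) If the search is over $[\pi,1-\pi]$, then $\widehat\lambda-\lambda_0\to0$ in probability.
(ii) If the search is over $\lambda_0+\psi_h\A$, then $\psi_h^{-1}(\widehat\lambda-\lambda_0)\Rightarrow v_0=\argmax_{|v|\le c}W(v)$.
Neither limit has the law of $v_1$.
\end{prop}

The reason is a count of observations. The signal-to-noise ratio in the window is of order $h^{1/2}$, so the drift in \eqref{eq:limit} appears only when the window holds on the order of $T$ observations. The identities \eqref{eq:rescale} supply that many, while the original window holds on the order of $T^\kappa$.

\section{Conclusions}\label{sec:concl}

The continuous record limit theorem follows from a projection identity, Donsker's theorem and an approximation by step functions. The argument needs no independence between the volatilities and the driving Wiener processes. It also identifies the scope of the theorem: the limit belongs to the regression on the fast time scale, which is a different experiment from the original sample.

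\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D.J., Eagleson, G.K., 1978. On mixing and stability of limit theorems. \emph{Annals of Probability} 6, 325--331.

Bai, J., 1997. Estimation of a change point in multiple regression models. \emph{Review of Economics and Statistics} 79, 551--563.

Billingsley, P., 1999. \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

Casini, A., Perron, P., 2018. Continuous record asymptotics for change-point models. arXiv:1803.10881. Numbering refers to the revised arXiv version with this title.

Corcuera, J.M., Nualart, D., Podolskij, M., 2014. Asymptotics of weighted random sums. arXiv:1402.1414.

Cox, G.F., 2022. A generalized argmax theorem. arXiv:2209.08793, revised 2026.

Jacod, J., Protter, P., 1998. Asymptotic error distributions for the Euler method for stochastic differential equations. \emph{Annals of Probability} 26, 267--307.

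Jacod, J., Protter, P., 2012. \emph{Discretization of Processes}. Springer.

Jiang, L., Wang, X., Yu, J., 2018. New distribution theory for the estimation of structural break point in mean. \emph{Journal of Econometrics} 205, 156--176.

Kim, J., Pollard, D., 1990. Cube root asymptotics. \emph{Annals of Statistics} 18, 191--219.

Nelson, D.B., Foster, D.P., 1994. Asymptotic filtering theory for univariate ARCH models. \emph{Econometrica} 62, 1--41.

Picard, D., 1985. Testing and estimating change-points in time series. \emph{Advances in Applied Probability} 17, 841--867.

Revuz, D., Yor, M., 1999. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

Rootz\'en, H., 1980. Limit distributions for the error in approximations of stochastic integrals. \emph{Annals of Probability} 8, 241--251.

Yao, Y.-C., 1987. Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. \emph{Annals of Statistics} 15, 1321--1328.

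\endgroup

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\Alph{section}}
\begin{center}\Large Supplemental Material\end{center}

\section{Mathematical Proofs}

\subsection{Additional Notation and Standard Facts}

Write $[a,b]=N_b^0+\A$. We use only that $0\le a<b$ are $\F$-measurable. If $L$ is a large integer multiple of $N$, the event $\{b>L\}$ has arbitrarily small probability. Replacing $[a,b]$ by $[0,L]$ on that event, we may assume $b\le L$.

Processes are viewed in $C[0,L]$ with the uniform norm $\|\cdot\|_\infty$. Let $\Gamma_h(U,V)$ be linear on each cell $[(k-1)h,kh]$, with
\[
\Gamma_h(U,V)(jh)=h^{-1/2}\sum_{k=1}^{j}\Delta_kU\,\Delta_kV.
\]

From stochastic calculus [Revuz and Yor (1999), Chapters II and IV] we use L\'evy's characterization and the Doob and Burkholder--Davis--Gundy inequalities. We also use that $\sum_{kh\le t}(\Delta_kU)^2\to\langle U\rangle_t$ in probability, uniformly on $[0,L]$, for a continuous semimartingale $U$. From weak convergence we use two textbook results.
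\begin{itemize}
\item \emph{Donsker's theorem.} The linearly interpolated, diffusively scaled random walk whose steps are i.i.d.\ centered vectors with identity covariance converges weakly to a standard Wiener process.
\item \emph{The approximation theorem} [Billingsley (1999), Theorem 3.2]. Suppose $V_h^n\Rightarrow V^n$ for each $n$, $V^n\Rightarrow V$, and $\lim_n\limsup_hP(d(V_h,V_h^n)>\gamma)=0$ for each $\gamma>0$, where $d$ is the metric. Then $V_h\Rightarrow V$. Applied to pairs $(\xi,\cdot)$, this holds for stable convergence too.
\end{itemize}

\subsection{A Preliminary Lemma}

\begin{lem}\label{lem:clt}
Under Assumption \ref{a:proc}, let $U$ be a fixed nonzero linear combination of the coordinates of $D$, or of those of $Z$, with spot volatility $\alpha>0$. Then
\[
\Gamma_h(U,e^*)\stable\int_0^\cdot\alpha\,\sigma_e\,dW^*,
\]
where $W^*$ is a standard Wiener process independent of $\F$.
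\end{lem}

\begin{proof}
Write $U=U_0+\int\mu\,ds+M$ with $M$ a local martingale, and set $W_1=\int\alpha^{-1}dM$ and $W_2=W_e$. Since $\alpha\sigma_e\,d\langle W_1,W_2\rangle=d\langle U,e^*\rangle=0$, L\'evy's characterization shows that $(W_1,W_2)$ is a planar Wiener process. Clipping $\alpha$ and $\sigma_e$ at $\pm K$ changes nothing outside an event whose probability vanishes as $K\to\infty$. We may thus take them bounded.

\emph{Step 1: Wiener processes.} Let $B_h=\Gamma_h(W_1,W_2)$. On the grid, $(W_1,W_2,B_h)$ is a random walk with steps $h^{1/2}(\chi_1,\chi_2,\chi_1\chi_2)$, where $\chi_1,\chi_2$ are independent standard normals. This vector is centered with identity covariance. By Donsker's theorem and the uniform continuity of $W_1$ and $W_2$,
\[
\E[\phi(W_1,W_2)f(B_h)]\to\E[\phi(W_1,W_2)]\,\E[f(W^*)]
\]
for bounded continuous $\phi$ and $f$. By $L^1$ approximation this extends to bounded measurable $\phi$. As $B_h$ is a function of $(W_1,W_2)$, the choice $\phi=\E[\zeta\mid W_1,W_2]$ gives $B_h\stable W^*$.

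\emph{Step 2: step coefficients.} Cut $[0,L]$ into $n$ equal blocks, and obtain $\alpha^n,\sigma^n$ by freezing $\alpha,\sigma_e$ at the left end of each block. Put $M^n=\int\alpha^ndW_1$ and $e^n=\int\sigma^ndW_2$. The processes $\Gamma_h(M^n,e^n)$ and $\int\alpha^n\sigma^ndB_h$ have the same increments, except on the fewer than $n$ cells that straddle two blocks. On such a cell each varies by $O(h^{-1/2}h^{2/3})=o(1)$ almost surely, because Wiener paths are $1/3$-H\"older. The second process is a continuous function of $B_h$ and of finitely many $\F$-measurable coefficients. Step 1 therefore gives
\[
\Gamma_h(M^n,e^n)\stable\int_0^\cdot\alpha^n\sigma^n\,dW^*.
\]

\emph{Step 3: general coefficients.} Let $J_i=\int f_i\,dW_i$ with $f_1,f_2$ bounded and progressively measurable, and write $\|f\|_4^4=\E\int_0^Lf^4ds$. By orthogonality, the products $\Delta_kJ_1\Delta_kJ_2$ are martingale differences. The Burkholder--Davis--Gundy and Jensen inequalities give $\sum_k\E(\Delta_kJ_i)^4\le Ch\|f_i\|_4^4$ with $C$ universal. Hence, by the Doob and Cauchy--Schwarz inequalities,
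\begin{equation}\label{eq:bilinear}
\E\|\Gamma_h(J_1,J_2)\|_\infty^2\le\frac4h\sum_k\E(\Delta_kJ_1\Delta_kJ_2)^2\le4C\|f_1\|_4^2\|f_2\|_4^2.
\end{equation}
A c\`adl\`ag path has countably many jumps, so $\|\alpha-\alpha^n\|_4+\|\sigma_e-\sigma^n\|_4\to0$ by dominated convergence. By \eqref{eq:bilinear},
\[
\Gamma_h(M,e^*)-\Gamma_h(M^n,e^n)=\Gamma_h(M-M^n,e^*)+\Gamma_h(M^n,e^*-e^n)
\]
tends to zero in mean square as $n\to\infty$, uniformly in $h$. Also $\int\alpha^n\sigma^ndW^*\to\int\alpha\sigma_e\,dW^*$ in mean square, by Doob's inequality. The approximation theorem now gives the claim with $M$ in place of $U$.

\emph{Step 4: the drift.} Let $\mu^n$ equal, on each block, the average of $\mu$ over that block. Then $\mu^n\to\mu$ in $L^2[0,L]$ path by path. For fixed $n$, $\|\Gamma_h(\int\mu^nds,e^*)\|_\infty=O(h^{1/2})$ almost surely: the sum telescopes within blocks, and each straddling cell contributes $O(h^{1/2})$. Two uses of the Cauchy--Schwarz inequality give
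\[
\Big\|\Gamma_h\Big(\int(\mu-\mu^n)\,ds,\;e^*\Big)\Big\|_\infty
\le\|\mu-\mu^n\|_{L^2[0,L]}\Big(\sum_{kh\le L}\widetilde e_k^{\,2}\Big)^{1/2}.
\]
The last factor is $O_p(1)$. Letting $h\to0$ and then $n\to\infty$ shows that $\Gamma_h(\int\mu\,ds,e^*)\to0$ in probability.
\end{proof}

Applied to each coordinate, the lemma and the convergence of quadratic variation give
\begin{equation}\label{eq:orders}
\max_{jh\le L}\Big\|\sum_{k\le j}x_k\widetilde e_k\Big\|=O_p(h^{1/2}),\qquad
\sum_{kh\le L}\|x_k\|^2=O_p(1).
\end{equation}

\subsection{Proof of Lemma \ref{lem:ls}}

Let $Y$ be the response vector and $H_j$ the design matrix for date $j$. Center at the true coefficients $\theta_h=((\beta^0)',\delta_h')'$ by putting $r_j=Y-H_j\theta_h$, $u_j=H_j'r_j$ and $G_j=H_j'H_j$. The vectors $Y$ and $r_j$ have the same residual after projection on $H_j$. So, when $G_j$ is invertible,
\begin{equation}\label{eq:pyth}
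S_T(j)=\|r_j\|^2-u_j'G_j^{-1}u_j.
\end{equation}
The entries of $r_j$ are the errors, except on the inner rows between $j$ and $T_b^0$, where they equal
\[
\psi_h^{1/2}\big(gh^{-1/4}\widetilde e_k-\sgn(T_b^0-j)\,h^{1/4}z_k'\delta^0\big).
\]
Expanding the squares gives the exact identity
\begin{equation}\label{eq:exact}
\|r_{T_b^0}\|^2-\|r_j\|^2=\psi_hh^{1/2}F_h(jh).
\end{equation}

It remains to show that the quadratic form in \eqref{eq:pyth} is nearly constant. Let $u$ and $G$ be the contributions of the outer rows to $u_j$ and $G_j$. They do not depend on $j$. For small $h$ the outer rows include both stretches in Assumption \ref{a:rank}. If $\ell$ is the smaller of the two eigenvalues there, then for $\theta=(\beta',\delta')'$,
\[
\theta'G_j\theta\ge\theta'G\theta\ge\ell\big(\|\beta\|^2+\|\beta+(0',\delta')'\|^2\big)\ge\ell\|\theta\|^2/3.
\]
Thus $G^{-1}$ and $G_j^{-1}$ exist with probability tending to one and are $O_p(1)$. This bound and those below are uniform in $j\in\K\cup\{T_b^0\}$. By \eqref{eq:orders}, $u=O_p(h^{1/2})$, $G_j-G=O_p(\psi_h)$ and
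\[
u_j-u=\psi_hh^{-1/4}O_p(h^{1/2})+\psi_hh^{1/4}O_p(1)=O_p(\psi_hh^{1/4}).
\]
Since $\psi_h=o(h^{1/2})$, we also have $u_j=O_p(h^{1/2})$. Therefore
\[
u_j'G_j^{-1}u_j-u'G^{-1}u
=(u_j-u)'G_j^{-1}(u_j+u)-u'G_j^{-1}(G_j-G)G^{-1}u
=O_p(\psi_hh^{3/4}).
\]
Use this at $j$ and at $T_b^0$, and combine it with \eqref{eq:pyth} and \eqref{eq:exact}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{The limit of the criterion.} Take $U=(\delta^0)'Z$, so that $\alpha^2=(\delta^0)'\Sigma_Z\delta^0$. The first sum in \eqref{eq:F} is a realized quadratic variation of $U$. The second term is $-2g$ times the increment of $\Gamma_h(U,e^*)$ from $hT_b^0$ to $jh$. Since $hT_b^0\to N_b^0$, Lemma \ref{lem:clt} gives $F_h\stable F$, where
\[
F(t)=-\Big|\int_{N_b^0}^t\alpha^2\,ds\Big|-2g\int_{N_b^0}^t\alpha\,\sigma_e\,dW^*.
\]
Given $\F$, the process $v\mapsto F(N_b^0+v)$ has the law of the process in braces in \eqref{eq:limit}. It thus suffices to show that $\tau_h=h\widehat T_{b,\pi}$ converges stably to the maximizer of $F$ on $[a,b]$.

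\emph{Uniqueness.} Condition on $\F$. For rationals $s,t$ with $a<s<t<b$,
\[
\max_{[t,b]}F-\max_{[a,s]}F
=\Big(\max_{[t,b]}F-F(t)\Big)+\big(F(t)-F(s)\big)+\Big(F(s)-\max_{[a,s]}F\Big).
\]
The three terms are independent and the middle one is a nondegenerate normal. So the sum is almost surely nonzero. Two distinct maximizers would make it vanish for some such pair.

\emph{Convergence.} Let $[a_h,b_h]$ be the convex hull of $h\K$, so that $(a_h,b_h)\to(a,b)$. As $F_h$ is linear between grid points, Lemma \ref{lem:ls} gives
\[
a_h\le\tau_h\le b_h,\qquad\max_{[a_h,b_h]}F_h-F_h(\tau_h)=o_p(1).
\]
Fix an $\F$-measurable $\xi$. Then $(\xi,a_h,b_h,F_h)\Rightarrow(\xi,a,b,F)$, and $\tau_h\in[0,L]$ is tight. Consider any subsequential weak limit $(\xi,a,b,F,\tau)$ of the five variables. The map $(a,b,f,t)\mapsto\max_{[a,b]}f-f(t)$ is continuous, so $a\le\tau\le b$ and $F(\tau)=\max_{[a,b]}F$ almost surely. By uniqueness, $\tau=\argmax_{[a,b]}F$. Every subsequential limit of $(\xi,\tau_h)$ therefore has the required law. \qed

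\subsection{Proof of Corollary \ref{cor:stat}}

Substitute $v=s/\rho$ in \eqref{eq:limit}. By Brownian scaling, the process in braces has the law of $(2\omega_1/c_1)\mathscr{V}(s)$, and the positive factor does not affect the maximizer. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

Put $n=T/2$ and $m=\lceil T^\kappa\rceil=o(h^{-1/2})$. The window is $n-m<k\le n+m$. Let $e$ be the error vector and $P_j$ the projection on the regressors for date $j$. Let $d_j$ have entries $\sgn(j-n)h^{1/4}z_k$ between $j$ and $n$, and zero elsewhere. Apart from the constant $\|e\|^2$, the sum of squared residuals is
\[
R(j)=2d_j'e+\|(I-P_j)d_j\|^2-2d_j'P_je-\|P_je\|^2.
\]

\emph{The hypotheses.} CP's Assumption 3.1 follows from the law of large numbers. The only other one that is not immediate is their Assumption 3.2, which requires $\E R(j)$ to have its unique minimum at $n$. We have $\E R(j)=\E\|(I-P_j)d_j\|^2-\E\|P_je\|^2$, and the first term vanishes only at $j=n$. By exchangeability of the $z_k$, $\E\|P_je\|^2$ is the sum of the average error variances of the two segments. This equals $2h+(h^{1/2}-h)w(|j-n|)$, where
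\[
w(i)=2-\frac{2n(n-m)}{n^2-i^2}\quad(i\le m),\qquad w(i)=\frac{2m}{n+i}\quad(i\ge m).
\]
As $w$ is decreasing, the condition holds.

\emph{The two limits.} The variables $z_ke_k$ are independent and centered, with total variance at most $Th^2+2mh^{3/2}=O(h)$. By Doob's inequality their partial sums are uniformly $O_p(h^{1/2})$. Hence $\|P_je\|=O_p(h^{1/2})$ and $d_j'e=O_p(h^{3/4})$, uniformly over $jh\in[\pi,1-\pi]$.

For (i), we have $\|d_j\|=O_p(h^{1/4})$. With $s=|jh-1/2|$, convergence of quadratic variation gives, uniformly in $j$,
\[
h^{-1/2}R(j)=h^{-1/2}\|(I-P_j)d_j\|^2+o_p(1)=s-\frac{s^2}{s+1/2}+o_p(1)=\frac{s}{1+2s}+o_p(1).
\]
This proves consistency.

For (ii), we have $|j-n|\le cT^\kappa<m$, so $\|d_j\|^2=O_p(mh^{3/2})=o_p(h)$ and
\[
R(j)=2\sgn(j-n)\sum\nolimits_{(j)}z_k\widetilde e_k+O_p(h)
\]
uniformly. By Donsker's theorem, $-R(j)/(2hT^{\kappa/2})$, interpolated as a function of $v=(j-n)/T^\kappa$, converges weakly to $W(v)$. The last two steps of the proof of Theorem \ref{thm:main} give the limit $v_0$.

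\emph{The laws differ.} First, $P(v_1\ne0)\ge P(2W(c)>c)>0$. Next, construct $v_0$ and $v_1$ from the same $W$. Then
\[
2W(v_1)-|v_1|\ge2W(v_0)-|v_0|\ge2W(v_1)-|v_0|,
\]
so $|v_1|\le|v_0|$. Wiener measure has full support, so with positive probability $W$ stays within $c/16$ of $|v|/4$ on $[-c,c]$. On that event $|v_1|\le c/4$ and $|v_0|\ge c/2$. Hence $\E|v_1|<\E|v_0|$. \qed

\end{document}
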